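\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newcommand{\cm}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Existence of almost linear relaxation schedules for Nekrasov matrices and $H$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The infinity norm bounds of Cvetkovi\'c et al.\ and of Li et al.\ for the inverse of a Nekrasov matrix rest on one Gauss--Seidel sweep. We ask what can be reached when the order of the rows and the relaxation parameter of every step are free. For every complex $H$-matrix of order $n$ with $m$ nonzero entries, we prove that some fixed sequence of point relaxations has an iteration matrix of infinity norm at most $\varepsilon$ and costs $m\,n^{o(1)}\log(n\kappa/\varepsilon)$ operations. Here $\kappa$ is the infinity norm of the inverse of the row-normalized comparison matrix. If the nonzero pattern is symmetric, the factor $n^{o(1)}$ becomes $O(\log^9n)$. These are existence results in exact arithmetic, with parameters of unrestricted size. Parameters in $[0,2]$ cannot achieve them.
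\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $A=[a_{ij}]\in\mathbb{C}^{n,n}$ and $N=\{1,\ldots,n\}$. Write $A=D-L-U$ with $D$ diagonal and $L$, $U$ strictly lower and upper triangular. We call $A$ an $H$-matrix if its comparison matrix $\cm{A}=|D|-|L|-|U|$ is invertible and $\cm{A}^{-1}\geq0$. For this class, bounding $\|A^{-1}\|_\infty$ and proving that splitting methods converge are closely related problems. The basic bound concerns strictly diagonally dominant (SDD) matrices, for which $|a_{ii}|>\sum_{j\neq i}|a_{ij}|$ for all $i$.

\begin{thm}\emph{\cite{Va}}\label{varah}
If $A$ is SDD, then
\[\|A^{-1}\|_\infty\leq\frac{1}{\min_{i}\big(|a_{ii}|-\sum_{j\neq i}|a_{ij}|\big)}.\]
\end{thm}

Cvetkovi\'c et al.\ carried this bound over to a larger subclass of the $H$-matrices.

\begin{definition}
Define recursively
\[h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|,\qquad
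z_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j(A)+1.\]
Then $A$ is a Nekrasov matrix if $|a_{ii}|>h_i(A)$ for all $i\in N$.
\end{definition}

\begin{thm}\emph{\cite{Cv}}
If $A$ is a Nekrasov matrix, then
\begin{equation}\label{nek}
\|A^{-1}\|_\infty\leq\frac{\max_i z_i(A)/|a_{ii}|}{1-\max_i h_i(A)/|a_{ii}|}.
\end{equation}
\end{thm}

Li, Pei, Gao and Li \cite{Li} put one parameter into the splitting behind (\ref{nek}) and found its best value. We allow a parameter in every step. Below, $E$ is the identity matrix, $e_i$ is its $i$th column, and $e=(1,\ldots,1)^T$.

\begin{definition}
The \emph{relaxation} $(i,\omega)$ for the system $Ax=b$ replaces $x_i$ by $x_i+\omega[b-Ax]_i/a_{ii}$. It multiplies the error by
\[R_i(\omega)=E-\omega P_i,\qquad P_i=e_ie_i^TA/a_{ii}.\]
Its \emph{work} is the number $m_i$ of nonzero entries in row $i$. A \emph{schedule} is a finite sequence of relaxations. Its work is the sum of their works, and its \emph{iteration matrix} $T$ is the product of their matrices. We put $m(S)=\sum_{i\in S}m_i$ and $m=m(N)$, so that one sweep has work $m$.
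\end{definition}

Started at $x=0$, a schedule returns $Yb$, where $YA=E-T$. If $\|T\|_\infty<1$, then $YA$ is SDD, and Theorem \ref{varah} gives
\begin{equation}\label{gen}
\|A^{-1}\|_\infty\leq\frac{\|Y\|_\infty}{1-\|T\|_\infty}
\leq\frac{1+\|T\|_\infty}{1-\|T\|_\infty}\,\|A^{-1}\|_\infty.
\end{equation}
For the schedule $(1,1),\ldots,(n,1)$ and the matrix $\cm{A}$, the middle term is exactly the bound (\ref{nek}). Thus $\|T\|_\infty$ controls both the quality of the bound and the speed of the iteration. How much work is needed to make it small?

Let $\kappa=\|\cm{A}^{-1}|D|\,\|_\infty$, and let $\varrho$ be the spectral radius of $|D|^{-1}(|L|+|U|)$. Then $(1-\varrho)^{-1}\leq\kappa$, with equality when that matrix has constant row sums. Ostrowski \cite{Os} proved convergence for $H$-matrices under free choice of the order. The rates of Frommer and Szyld \cite{FS} for random and greedy orders correspond to about $(1-\varrho)^{-1}$ sweeps per digit. Young \cite{Yo} reached the order $(1-\varrho)^{-1/2}$ for consistently ordered positive definite matrices, and Kahan \cite{Ka} did so for all symmetric $M$-matrices. Scheduled relaxation of the Jacobi method \cite{YM,Ad} also stops at the square root. Solvers with polylogarithmic dependence on the conditioning are known \cite{Co,Ah}, but they work with auxiliary matrices. Similarly, multigrid is a Gauss--Seidel method for an enlarged system \cite{Gr}.

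We prove that point relaxation on the given system can itself reach logarithmic dependence on $\kappa$, for the whole class of $H$-matrices.

\begin{thm}\label{main}
Let $A\in\mathbb{C}^{n,n}$, $n\geq3$, be an $H$-matrix, and let $0<\varepsilon<1$. There is a schedule with $\|T\|_\infty\leq\varepsilon$ and work at most
\[m\,f(n)\log\frac{n\kappa}{\varepsilon},\qquad
f(n)=\exp\Big(O\big(\sqrt{\log n\,\log\log n}\,\big)\Big).\]
If $a_{ij}\neq0$ implies $a_{ji}\neq0$, one can take $f(n)=O(\log^9n)$. The implied constants are absolute. The parameters are complex numbers, and they are real if $A$ is real.
\end{thm}

Neither part assumes symmetric values, a sign pattern, or short rows. The schedule does not depend on $b$ or on the starting vector, and it makes the bound (\ref{gen}) sharp up to the factor $(1+\varepsilon)/(1-\varepsilon)$. Any schedule with $\|T\|_\infty<1$ must use every row, so work $m$ is necessary.

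Theorem \ref{main} is an existence theorem in exact arithmetic. Rows are repeated and are not taken cyclically, and the parameters may be negative or very large. We do not claim numerical stability, nor that the schedule or $\|Y\|_\infty$ can be found within the stated work. Example \ref{lower} shows that the parameters cannot be confined to $[0,2]$.

In Section 2 we show that relaxations can perform rank-one corrections, and we build a schedule from such corrections and an array $c$ of coefficients. In Section 3 we choose $c$, and Section 4 gives examples. Several tools have known sources. Random elimination orders are used in \cite{KS}, and random terminals shorten walks in \cite{Du}. Cutting a potential along its level sets is Maz'ya's method \cite{Ma}, and Lemma \ref{kato} is a form of Kato's inequality \cite{Kt}. The mean-square argument follows that for the randomized Kaczmarz method \cite{SV}.

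\section{Relaxation schedules for $H$-matrices}

We begin with notation and lemmas. The graph of $A$ has an edge $p\to q$ when $p\neq q$ and $a_{pq}\neq0$, and all paths are directed. We also write $v(p)$ for the $p$th entry of a vector $v$. Since $P_i^2=P_i$, the matrix $R_i(\omega)$ has the inverse $R_i(\omega/(\omega-1))$ when $\omega\neq1$.

\begin{lem}\label{sim}
Let $A$ have nonzero diagonal entries, and let $j\in S\subseteq N$. Suppose that, by paths inside $S$, every index of $\supp u$ reaches $j$ and $j$ reaches every index of $\supp w$. Then $E-uw^TA$ is a limit of iteration matrices of schedules of work at most $7m(S)$. For real data the parameters are real.
\end{lem}

\begin{proof}
Row scaling does not change $P_i$ and can be absorbed into $w$, so assume that $D=E$. Let $S_-$ be the set of indices that reach $j$ inside $S$, and $S_+$ the set reached from $j$ inside $S$. Since limits are allowed, we may take $u$ generic among the vectors supported in $S_-$.

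Treat the indices $k\in S_-\setminus\{j\}$ in order of nonincreasing distance to $j$ inside $S$. The matrix $R_k(\omega)$ changes only the entry $u_k$, into $u_k-\omega(u_k+\sigma_k)$, where $\sigma_k=\sum_{p\neq k}a_{kp}u_p$. Suppose that the entries treated earlier have been made zero. Then $\sigma_k$ is a nonzero linear form in the untreated entries, because an edge leads from $k$ to an index closer to $j$. Hence $\omega=u_k/(u_k+\sigma_k)$ is defined, differs from $1$, and annihilates $u_k$. The product $Q$ of these relaxations satisfies $Qu=u_je_j$.

On row vectors we have
\begin{equation}\label{row}
z^TAR_k(\omega)=\big(z-\omega(z^TAe_k)e_k\big)^TA.
\end{equation}
For $k\in S$ this preserves the property $\supp z\subseteq S_+$. Therefore
\[E-uw^TA=Q^{-1}(E-e_jy^TA)Q\quad\text{with}\quad\supp y\subseteq S_+.\]
It remains to produce $E-e_jy^TA$, and for this we may take $y$ generic among the vectors supported in $S_+$.

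Using (\ref{row}), annihilate in the same way the entries $y_k$ at distance at least two from $j$, the farthest first. This gives an invertible product $F$ of relaxations with $y^TAF=z^TA$, where $z$ is supported on $j$ and its out-neighbours in $S$. Put
\[P=P_j,\qquad P'=E-P,\qquad H_\lambda=R_j(1-\lambda)=P'+\lambda P.\]
The rows $k$ used in $F$ have $a_{jk}=0$, so $PF^{\pm1}=P$. As $\lambda\to\infty$,
\[H_\lambda F^{\pm1}H_\lambda^{-1}\longrightarrow F_\pm:=P+F^{\pm1}P'.\]
Moreover $PP_k=a_{jk}e_je_k^TA$ and $e_j^TAP'=0$. So, with $k$ running over the out-neighbours of $j$ in $S$,
\[H_\lambda\prod_kR_k\Big(\frac{z_k}{\lambda a_{jk}}\Big)H_\lambda^{-1}\longrightarrow E-e_jz^TAP'.\]
Since $F_+F_-=E$, $F_+e_j=e_j$ and $P'F_-=F^{-1}P'$, we get
\[F_+(E-e_jz^TAP')F_-=E-e_jy^TAP'.\]
Multiplication on the right by $R_j(y^TAe_j)$ gives $E-e_jy^TA$. Altogether row $j$ is used seven times, and every other row of $S$ at most four times.
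\end{proof}

From now on $A$ is an $H$-matrix and $n\geq3$. The matrix $G=\cm{A}^{-1}|D|$ satisfies $G\geq E$ and $\|G\|_\infty=\kappa$. Put
\[D_1=\operatorname{diag}(G^Te),\qquad D_2=\operatorname{diag}(Ge),\qquad B=[b_{pq}]=D_1D^{-1}AD_2.\]
Then
\begin{equation}\label{dom}
\cm{B}e\geq e,\qquad\cm{B}^Te\geq e,\qquad 0<b_{pp}\leq n\kappa^2.
\end{equation}
A schedule with iteration matrix $T_B$ for $B$ has iteration matrix $T=D_2T_BD_2^{-1}$ for $A$. Hence $\|T\|_\infty\leq\kappa\|T_B\|_\infty$.

Let $N_i=\{1,\ldots,i\}$. Let $v_i$ be the vector supported in $N_i$ with $v_i(i)=1$ and $[Bv_i]_p=0$ for $p<i$. Define $w_i$ in the same way from $B^T$. Then $w_j^TBv_i=0$ for $i\neq j$, and $w_i^TBv_i=[Bv_i]_i=[B^Tw_i]_i\neq0$. We multiply $w_i$ by a number of modulus one so that $d_i=w_i^TBv_i>0$. For every vector $x$,
\begin{equation}\label{exp}
x=\sum_i\frac{w_i^TBx}{d_i}\,v_i=\sum_i\frac{x^TBv_i}{d_i}\,w_i.
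\end{equation}

\begin{lem}\label{basic}
From every index of $\supp v_i$ there is a path to $i$ along which $|v_i|$ increases. Furthermore,
\[\big[\cm{B}|v_i|\big]_p\leq0\quad(p\neq i),\qquad\|Bv_i\|_1\leq2d_i,\qquad1\leq d_i\leq2n\kappa^2.\]
The same holds for $w_i$, with $B^T$ and its graph in place of $B$ and its graph.
\end{lem}

\begin{proof}
If $p\neq i$ and $v_i(p)\neq0$, then $[Bv_i]_p=0$. Strict dominance gives an edge $p\to q$ with $|v_i(q)|>|v_i(p)|$. This proves the first claim and $|v_i|\leq e$. The bounds on $d_i=|[Bv_i]_i|$ now follow from (\ref{dom}).

Let $y=\cm{B}|v_i|$. The triangle inequality gives $y_i\leq d_i$, and $|[Bv_i]_p|\leq-y_p$ for $p\neq i$. Since $e^Ty\geq0$, we obtain $\sum_{p\neq i}|[Bv_i]_p|\leq d_i$.
\end{proof}

The \emph{walk} of $B$ moves from $p$ to $q\neq p$ with probability $|b_{pq}|/b_{pp}$, and stops with the remaining probability. Let $\ell_i$ be the maximum, over starting points in $N_i$, of the mean of $m(S)$, where $S$ is the set visited before the walk leaves $N_i$ or stops. Clearly $\ell_1\leq\cdots\leq\ell_n$. Put $\Lambda=\log_2(6n^3)$.

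\begin{lem}\label{order}
The indices can be numbered so that, for all $p\in N$,
\[\sum_i|v_i(p)|\leq\Lambda,\qquad\sum_i|w_i(p)|\leq\Lambda,\qquad\sum_i\ell_i\leq3\Lambda^2m.\]
\end{lem}

\begin{proof}
Label the nonzero entries of $B$ by $1,\ldots,m$ in uniformly random order. Number the rows so that their smallest labels decrease. Fix a trajectory of the walk of $B$ or of $B^T$, and list the nonzero entries of the visited rows, row by row in order of first visit.

Let $Z$ count the visited rows whose number exceeds those of all rows visited earlier. Each such row contains a label smaller than all earlier labels in the list. The events that the $t$th label has this property are independent and have probabilities $1/t$. Hence
\[\Ex\,2^Z\leq\prod_{t\leq m}(1+1/t)=m+1.\]
For $0\leq a<m$, let $Z_a=m(S)$, where $S$ is the set visited before the first row with a label at most $a$. Then $\Pr(Z_a\geq t)\leq\exp(-at/m)$, and so $\Ex\exp(aZ_a/2m)\leq2$.

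Let a bar denote the mean over trajectories from a given starting point. By Jensen's inequality the same two bounds hold for $\bar Z$ and $\bar Z_a$. Sum $2^{\bar Z}$ over all starting points and both walks, and add $\exp(a\bar Z_a/2m)$ for all $a$ and all starting points of the walk of $B$. The total has mean at most $2n(m+1)+2nm\leq6n^3$. Thus some labelling gives $\bar Z\leq\Lambda$ and $a\bar Z_a\leq2m\Lambda$ in all these cases.

By Lemma \ref{basic} and the maximum principle, $|v_i(p)|$ is at most the probability that the walk from $p$ visits $i$ before any larger index. So $\sum_i|v_i(p)|\leq\bar Z\leq\Lambda$, and likewise for $w_i$. If the smallest label of row $i<n$ is $a+1$, then $a\geq n-i$, and the rows outside $N_i$ are those with a label at most $a$. Hence $\ell_i\leq2m\Lambda/(n-i)$. With $\ell_n\leq m$, the last bound follows.
\end{proof}

We fix this numbering. Although the sum of the $|v_i|$ is small, their supports may be large, so we cut them along their level sets. For $s\geq0$ and $z\in\mathbb{C}$ put
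\[\psi_t(z)=\max\{\operatorname{Re}(\mathrm{e}^{-\mathrm{i}t}z)-s,\,0\},\qquad
\theta_s(z)=\frac2\pi\int_0^{2\pi}\mathrm{e}^{\mathrm{i}t}\psi_t(z)\,dt.\]
Then $\theta_0(z)=z$, and $\theta_s(\zeta z)=\zeta\theta_s(z)$ when $|\zeta|=1$. For $z>0$ the number $\theta_s(z)$ is real and vanishes for $s\geq z$. For $0\leq s<z$ its derivative in $s$ lies in $[-4/\pi,0)$. We apply $\theta_s$ to vectors entrywise.

\begin{lem}\label{kato}
Let $F=[f_{pq}]$ have positive diagonal entries and satisfy $\cm{F}e\geq0$. Let $\phi\geq0$ satisfy $\phi^T\cm{F}\geq0$. Then for all $v$ and all $s\geq0$,
\[\phi^T|F\theta_s(v)|\leq3\,\phi^T|Fv|.\]
\end{lem}

\begin{proof}
For $p\neq q$ write $f_{pq}=-|f_{pq}|\zeta_{pq}$ with $|\zeta_{pq}|=1$, and put
\[k_p(t)=f_{pp}\psi_t(v(p))-\sum_{q\neq p}|f_{pq}|\,\psi_t(\zeta_{pq}v(q)).\]
Then $[F\theta_s(v)]_p=\frac2\pi\int\mathrm{e}^{\mathrm{i}t}k_p(t)\,dt$. If $\psi_t(v(p))=0$, then $k_p(t)\leq0$. Otherwise $k_p(t)\leq\operatorname{Re}(\mathrm{e}^{-\mathrm{i}t}[Fv]_p)$, because $\cm{F}e\geq0$. Hence $\int\max\{k_p,0\}\,dt\leq2|[Fv]_p|$.

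By rotation invariance, $\int k_p\,dt=[\cm{F}y]_p$ with $y_q=\int\psi_t(v(q))\,dt\geq0$. So $\sum_p\phi_p\int k_p\,dt\geq0$. Since $|k_p|=2\max\{k_p,0\}-k_p$, it follows that
\[\sum_p\phi_p\int|k_p|\,dt\leq4\,\phi^T|Fv|.\]
Finally, $8/\pi<3$.
\end{proof}

Let $J=\lceil\log_2n\rceil$. Put $s_l=2^{-l}$ for $0\leq l<J$, and $s_J=0$. For $\alpha=(i,l)\in N\times\{1,\ldots,J\}$ define
\[v_\alpha=\theta_{s_l}(v_i)-\theta_{s_{l-1}}(v_i),\qquad
w_\alpha=\theta_{s_l}(w_i)-\theta_{s_{l-1}}(w_i),\]
and $d_\alpha=d_i$, $\nu_\alpha=2^{-l}$. We call $i$ the \emph{root} of $\alpha$. The properties of $\theta_s$ give
\[\sum_lv_{(i,l)}=v_i,\qquad\sum_l|v_{(i,l)}|=|v_i|,\qquad\supp v_\alpha=\{p:|v_i(p)|>s_l\},\]
and the same for $w$. By Lemma \ref{basic}, every index of $\supp v_\alpha$ reaches the root inside $\supp v_\alpha$, and the root reaches every index of $\supp w_\alpha$ inside $\supp w_\alpha$. Put
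\[g_{\beta\alpha}=w_\beta^TBv_\alpha,\qquad
\|x\|_*^2=\sum_\beta\frac{|w_\beta^TBx|^2}{d_\beta},\]
and let $(\cdot,\cdot)_*$ be the associated inner product.

\begin{lem}\label{slices}
The following estimates hold:
\begin{gather}
\sum_\alpha\nu_\alpha m(\supp v_\alpha)\leq3\Lambda m,\qquad
\sum_\beta\nu_\beta m(\supp w_\beta)\leq3\Lambda m,\label{load}\\
\sum_\beta|g_{\beta\alpha}|\leq12\Lambda d_\alpha,\qquad
\sum_\alpha|g_{\beta\alpha}|\leq12\Lambda d_\beta,\label{gsum}\\
|g_{\beta\alpha}|\leq36\min\{\nu_\alpha d_\beta,\ \nu_\beta d_\alpha\},\label{gmax}\\
\Big\|\sum_\alpha\xi_\alpha v_\alpha\Big\|_*^2\leq144\Lambda^2\sum_\alpha d_\alpha|\xi_\alpha|^2,\qquad
\|v_\alpha\|_*^2\leq432\Lambda\nu_\alpha d_\alpha,\label{syn}\\
(nJ)^{-1/2}\|x\|_\infty\leq\|x\|_*\leq17n\kappa\sqrt J\,\|x\|_\infty.\label{equiv}
\end{gather}
\end{lem}

\begin{proof}
The sum of $2^{-l}$ over those $l$ with $p\in\supp v_{(i,l)}$ is at most $2|v_i(p)|+1/n$, and likewise for $w$. Summing over $i$ and using Lemma \ref{order} gives (\ref{load}).

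The derivative bound for $\theta_s$ shows that $\|v_\alpha\|_\infty$ and $\|w_\alpha\|_\infty$ are at most $3\nu_\alpha$. Lemma \ref{basic} and Lemma \ref{kato} with $\phi=e$ show that $\|Bv_\alpha\|_1$ and $\|B^Tw_\alpha\|_1$ are at most $12d_\alpha$. This gives (\ref{gmax}) and, with Lemma \ref{order}, also (\ref{gsum}).

Let $M_{\beta\alpha}=g_{\beta\alpha}/\sqrt{d_\alpha d_\beta}$. By (\ref{gsum}), Schur's test with the weights $\sqrt{d_\alpha}$ gives $\|M\|_2\leq12\Lambda$. This is the first part of (\ref{syn}). For the second,
\[\|v_\alpha\|_*^2=\sum_\beta\frac{|g_{\beta\alpha}|^2}{d_\beta}\leq36\nu_\alpha\sum_\beta|g_{\beta\alpha}|.\]
Finally, $\|x\|_\infty\leq\sum_\beta|w_\beta^TBx|/d_\beta$ by (\ref{exp}), and $|w_\beta^TBx|\leq12d_\beta\|x\|_\infty$. Together with $1\leq d_\beta\leq2n\kappa^2$, these give (\ref{equiv}).
\end{proof}

Let $\Delta_{\alpha\beta}$ be the least value of $m(S)$ for which $S\cup\supp v_\alpha\cup\supp w_\beta$ contains a path from the root of $\alpha$ to the root of $\beta$. It is $\infty$ if there is no such set, and we use the convention $0\cdot\infty=0$. The next theorem reduces our problem to the choice of an array of coefficients.

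\begin{thm}\label{param}
Let $K\geq1$, $0<\delta\leq1$ and $0<\varepsilon<1$. Suppose that the numbers $c_{\alpha\beta}$ and the matrix $X=\sum_{\alpha,\beta}c_{\alpha\beta}v_\alpha w_\beta^T/d_\beta$ satisfy
\begin{gather}
|c_{\alpha\beta}|\leq K\nu_\beta,\qquad\sum_\beta|c_{\alpha\beta}|\leq K,\qquad
\sum_\alpha d_\alpha|c_{\alpha\beta}|\leq Kd_\beta,\label{C1}\\
\sum_{\alpha,\beta}\nu_\alpha|c_{\alpha\beta}|\Delta_{\alpha\beta}\leq Km,\label{C2}\\
\operatorname{Re}(XBx,x)_*\geq\delta\|x\|_*^2\quad\text{for all }x.\label{C3}
\end{gather}
Then some schedule for $A$ has $\|T\|_\infty\leq\varepsilon$ and work
\[O\big(m\Lambda^3K^2\delta^{-2}\log(n\kappa/\varepsilon)\big).\]
It is real if $A$ and $c$ are real.
\end{thm}

\begin{proof}
We define a random matrix $W$. Choose $\beta$ with probability $\nu_\beta/n$, and put $W=0$ with the remaining probability. Given $\beta$, select each $\alpha$ independently with probability
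\[\chi_{\alpha\beta}=\frac{\nu_\alpha|c_{\alpha\beta}|}{K\nu_\beta}\leq1,\]
and put
\[u=\sum_{\alpha\text{ selected}}\frac{c_{\alpha\beta}}{\chi_{\alpha\beta}}\,v_\alpha,\qquad
W=\frac{uw_\beta^TB}{\nu_\beta d_\beta}.\]
Then $\Ex W=XB/n$. By independence, (\ref{syn}) and (\ref{C1}),
\begin{align*}
\Ex\big[\|u\|_*^2\mid\beta\big]
&\leq\Big\|\sum_\alpha c_{\alpha\beta}v_\alpha\Big\|_*^2
+\sum_{\alpha:\,c_{\alpha\beta}\neq0}\frac{|c_{\alpha\beta}|^2}{\chi_{\alpha\beta}}\|v_\alpha\|_*^2\\
&\leq(144\Lambda^2+432\Lambda)K^2\nu_\beta d_\beta\leq288\Lambda^2K^2\nu_\beta d_\beta.
\end{align*}
Hence $\Ex\|Wx\|_*^2\leq288\Lambda^2K^2\|x\|_*^2/n$. With $\eta=\delta/(288\Lambda^2K^2)$, condition (\ref{C3}) gives
\begin{equation}\label{step}
\Ex\|(E-\eta W)x\|_*^2\leq(1-\eta\delta/n)\|x\|_*^2.
\end{equation}

Let $S$ be the union of $\supp w_\beta$ and, for each selected $\alpha$, of $\supp v_\alpha$ and a set attaining $\Delta_{\alpha\beta}$. (If no $\beta$ was chosen, $S$ is empty.) Lemma \ref{sim} applies to $E-\eta W$ with this set and the root of $\beta$. By (\ref{load}), (\ref{C1}) and (\ref{C2}),
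\begin{align*}
n\,\Ex\,m(S)&\leq\sum_\beta\nu_\beta m(\supp w_\beta)
+\sum_{\alpha,\beta}\frac{\nu_\alpha|c_{\alpha\beta}|}{K}\big(m(\supp v_\alpha)+\Delta_{\alpha\beta}\big)\\
&\leq7\Lambda m.
\end{align*}

Let $\Pi$ be a product of $t$ independent copies of $E-\eta W$. From (\ref{equiv}) and (\ref{step}),
\[\kappa\,\Ex\|\Pi\|_\infty\leq\kappa\sum_p\Ex\|\Pi e_p\|_\infty
\leq17n^4\kappa^2\exp\Big(-\frac{\eta\delta t}{2n}\Big).\]
This is at most $\varepsilon/4$ for $t=\lceil2n(\eta\delta)^{-1}\ln(68n^4\kappa^2/\varepsilon)\rceil$. By Markov's inequality, some outcome has both $\kappa\|\Pi\|_\infty<\varepsilon$ and $\sum m(S)\leq14\Lambda mt/n$, where the sum runs over the $t$ factors. The first inequality is strict, so it survives when each factor is replaced by a sufficiently close iteration matrix from Lemma \ref{sim}. The resulting schedule has work at most $98\Lambda mt/n$, which is the stated bound.
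\end{proof}

\section{The choice of $c$}

Formula (\ref{exp}) suggests taking $c_{\alpha\beta}=1$ when the two roots agree and $0$ otherwise, which gives $X=B^{-1}$. But then the first condition in (\ref{C1}) forces $K\geq n$. We give two ways to spread these coefficients out.

\subsection{\textbf{The choice of $c$ for a symmetric pattern}}

\begin{thm}\label{sym}
Suppose that $a_{ij}\neq0$ implies $a_{ji}\neq0$. Then $c_{\alpha\beta}=\overline{g_{\beta\alpha}}/d_\alpha$ satisfies (\ref{C1})--(\ref{C3}) with $K=12\Lambda$ and $\delta=J^{-2}$.
\end{thm}

\begin{proof}
Condition (\ref{C1}) follows from (\ref{gsum}) and (\ref{gmax}). If $g_{\beta\alpha}\neq0$, then $\supp v_\alpha$ and $\supp w_\beta$ meet or are joined by an edge. Both sets are connected and every edge can be reversed, so $\Delta_{\alpha\beta}=0$. This gives (\ref{C2}).

For (\ref{C3}), put $y_\beta=w_\beta^TBx/\sqrt{d_\beta}$, so that $\|x\|_*=\|y\|_2$. With $M$ as in the proof of Lemma \ref{slices}, we have $(XBx,x)_*=\|M^*y\|_2^2$. Put $\xi_{(i,l)}=\sum_{l'}y_{(i,l')}$. Then $\|\xi\|_2\leq J\|y\|_2$, and (\ref{exp}) gives $y=M\xi$. Therefore
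\[\|y\|_2^2=\xi^*M^*y\leq J\|y\|_2\|M^*y\|_2,\]
which proves (\ref{C3}).
\end{proof}

\subsection{\textbf{The choice of $c$ for an arbitrary pattern}}

The last choice sends information against the direction of the edges, which relaxations cannot do in general. Instead we keep the upper slices of each $w_j$, expand the remainder again by (\ref{exp}), and repeat. The remainders are
\[\tau_{jl}=w_j-\theta_{s_l}(w_j)=\sum_{l'>l}w_{(j,l')},\qquad1\leq l\leq J.\]
They satisfy $|\tau_{jl}|\leq|w_j|$, $\|\tau_{jl}\|_\infty\leq\frac4\pi2^{-l}$ and $\tau_{jJ}=0$. Put
\[\Gamma_{jk}=\max_l\frac{|\tau_{jl}^TBv_k|}{d_j},\qquad\gamma=4\Lambda J.\]
For $i\neq j$, let $\Delta(i,j)$ be the least $m(S)$ over the vertex sets $S$ of paths from $i$ to $j$ (or $\infty$ if there is none), and put $\Delta(i,i)=0$. This function satisfies the triangle inequality. Also $\Delta_{\alpha\beta}\leq\Delta(i,j)$ when $\alpha$ and $\beta$ have the roots $i$ and $j$.

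\begin{lem}\label{gamma}
For every integer $t\geq0$,
\[\sum_j[\Gamma^t]_{ij}\leq\gamma^t,\qquad
\sum_id_i[\Gamma^t]_{ij}\leq\gamma^td_j,\qquad
\sum_j[\Gamma^t]_{ij}\Delta(i,j)\leq t\gamma^t\ell_i.\]
\end{lem}

\begin{proof}
By Lemmas \ref{basic} and \ref{order},
\[\sum_jd_j\Gamma_{jk}\leq\sum_j|w_j|^T|Bv_k|\leq2\Lambda d_k,\]
which gives the second inequality. Also $\Gamma_{jk}=0$ for $k>j$, because $Bv_k$ then vanishes on $N_j$.

Fix $j$ and $I\subseteq N_j$, and let $B_j$ be the principal submatrix of $B$ on $N_j$. For $p\in N_j$, let $\phi_p$ be the probability that the walk from $p$ visits $I$ before leaving $N_j$. Then $\cm{B_j}\phi\geq0$. The vector $y=\sum_{k\in I}|v_k|$ is bounded by $\Lambda$, vanishes outside $N_j$, and satisfies $\cm{B}y\leq0$ outside $I$. By the maximum principle, $y\leq\Lambda\phi$ on $N_j$.

Restrict all vectors to $N_j$. There $|B_j^Tw_j|=d_je_j$, so Lemma \ref{kato} with $F=B_j^T$ gives
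\[\sum_{k\in I}|\tau_{jl}^TBv_k|\leq\Lambda\,\phi^T|B_j^T\tau_{jl}|
\leq4\Lambda\,\phi^T|B_j^Tw_j|=4\Lambda d_j\phi_j.\]
Summing over $l$, we get
\begin{equation}\label{hit}
\sum_{k\in I}\Gamma_{jk}\leq\gamma\phi_j.
\end{equation}
The case $I=N_j$ gives the first inequality.

Now take $I=\{k\in N_j:\Delta(j,k)>s\}$ with $s\geq0$. If the walk from $j$ visits $I$ before leaving $N_j$, then the set $S$ visited up to that time has $m(S)>s$. Integrating (\ref{hit}) over $s$ therefore yields $\sum_k\Gamma_{jk}\Delta(j,k)\leq\gamma\ell_j$. Since $\Gamma$ is lower triangular and $\ell_j\leq\ell_i$ for $j\leq i$, the triangle inequality gives
\[\sum_k[\Gamma^{t+1}]_{ik}\Delta(i,k)\leq\gamma\sum_j[\Gamma^t]_{ij}\Delta(i,j)+\gamma^{t+1}\ell_i.\]
The third inequality follows by induction.
\end{proof}

Thus each new expansion increases the sums of the coefficients by a factor of at most $\gamma$. We show next that it can reduce the individual normalized coefficients by a much larger factor.

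\begin{thm}\label{arb}
Let $r$ be the least positive integer with $\gamma^{r^2}\geq n$. For every $H$-matrix $A$ there are numbers $c_{\alpha\beta}$, real if $A$ is real, that satisfy (\ref{C1})--(\ref{C3}) with $K=6r\gamma^{6r}$ and $\delta=1/2$.
\end{thm}

\begin{proof}
Put $K_0=6\gamma^{6r}$. We define matrices $\mu^{(0)}=E,\mu^{(1)},\ldots,\mu^{(r)}$ with $|\mu^{(t)}|\leq\Gamma^t$. Given $\mu^{(t)}$ with $t<r$, let $l_t(i,j)$ be the largest $l\in\{1,\ldots,J\}$ such that $|\mu^{(t)}_{ij}|\leq K_02^{-l}$. It exists because $|\mu^{(t)}_{ij}|\leq\gamma^t$. Put
\[\mu^{(t+1)}_{ik}=\sum_j\mu^{(t)}_{ij}\,\frac{\tau_{j,l_t(i,j)}^TBv_k}{d_j}.\]
Then $|\mu^{(t+1)}|\leq\Gamma^{t+1}$, and the second expansion in (\ref{exp}) gives
\begin{equation}\label{tele}
\sum_j\mu^{(t)}_{ij}\frac{w_j}{d_j}
=\sum_j\sum_{l\leq l_t(i,j)}\mu^{(t)}_{ij}\frac{w_{(j,l)}}{d_j}
+\sum_k\mu^{(t+1)}_{ik}\frac{w_k}{d_k}.
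\end{equation}
For $\alpha$ with root $i$ and $\beta=(j,l)$, define
\[c_{\alpha\beta}=\sum_{\substack{0\leq t<r\\ l\leq l_t(i,j)}}\mu^{(t)}_{ij}.\]

(I) We verify (\ref{C1}) and (\ref{C2}). Each term of $c_{\alpha\beta}$ has modulus at most $K_0\nu_\beta$, so $|c_{\alpha\beta}|\leq K\nu_\beta$. By Lemma \ref{gamma}, the two sums in (\ref{C1}) are at most $Jr\gamma^{r-1}\leq K$ and $Jr\gamma^{r-1}d_\beta\leq Kd_\beta$. By Lemmas \ref{gamma} and \ref{order}, the sum in (\ref{C2}) is at most
\[J\sum_{t<r}t\gamma^t\sum_i\ell_i\leq3J\Lambda^2r^2\gamma^{r-1}m\leq r^2\gamma^{r+1}m\leq Km.\]

(II) We show that $\mu^{(r)}$ is small. If $l=l_t(i,j)<J$, then $2^{-l}<2|\mu^{(t)}_{ij}|/K_0$ by maximality. If $l=J$, the remainder is zero. In both cases
\[\|\tau_{j,l_t(i,j)}\|_\infty\leq3|\mu^{(t)}_{ij}|/K_0.\]
Fix $i$ and put $\sigma_t=\max_j|\mu^{(t)}_{ij}|/d_j$. Since $\|Bv_k\|_1\leq2d_k$, we have for $t<r$
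\[\sigma_{t+1}\leq\frac6{K_0}\sum_j\frac{|\mu^{(t)}_{ij}|^2}{d_j}
\leq\frac{6\gamma^t}{K_0}\,\sigma_t\leq\gamma^{-5r-1}\sigma_t.\]
As $\sigma_0=1/d_i$, this gives $d_i\sigma_r\leq\gamma^{-5r^2-r}$. The row sums of $|\mu^{(r)}|$ are at most $\gamma^r$, and hence
\begin{equation}\label{small}
\sum_{i,j}\frac{d_i}{d_j}|\mu^{(r)}_{ij}|^2\leq n\gamma^{-5r^2}\leq\gamma^{-4}.
\end{equation}

(III) We verify (\ref{C3}). Summing (\ref{tele}) over $t<r$ gives
\[X=\sum_iv_i\Big(\frac{w_i}{d_i}-\sum_j\mu^{(r)}_{ij}\frac{w_j}{d_j}\Big)^T.\]
By (\ref{exp}), $x-XBx=\sum_i\xi_iv_i$ with $\xi_i=\sum_j\mu^{(r)}_{ij}w_j^TBx/d_j$. The Cauchy--Schwarz inequality and (\ref{small}) give
\[\sum_id_i|\xi_i|^2\leq\gamma^{-4}\sum_j\frac{|w_j^TBx|^2}{d_j}\leq\gamma^{-4}J\|x\|_*^2.\]
Splitting each $v_i$ into its $J$ slices and using (\ref{syn}), we obtain
\[\|x-XBx\|_*\leq12\Lambda J\gamma^{-2}\|x\|_*=\frac3\gamma\|x\|_*\leq\frac12\|x\|_*.\]
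This implies (\ref{C3}) with $\delta=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Both $\Lambda$ and $J$ are $O(\log n)$. For a symmetric pattern, Theorems \ref{param} and \ref{sym} give $f(n)=O(\Lambda^5J^4)=O(\log^9n)$. For an arbitrary pattern we use Theorems \ref{param} and \ref{arb}. There $r\leq1+\sqrt{\log n/\log\gamma}$, so
\[\log K=O(r\log\gamma)=O\big(\sqrt{\log n\,\log\log n}\,\big).\qedhere\]
\end{proof}

\begin{rmk}
We do not know whether $f(n)$ can be taken polylogarithmic for every pattern. The loss comes only from the repeated expansion in Theorem \ref{arb}.
\end{rmk}

\section{Examples}

\begin{example}
The Nekrasov matrix
\[A=\begin{bmatrix}6&-3&-2\\-1&11&-8\\-7&-3&10\end{bmatrix}\]
is the matrix $A_5$ of \cite{Li}. It is small enough for a schedule to be written down directly. The steps $(1,1),(2,\frac{22}{21}),(1,1)$ solve the first two equations for any fixed $x_3$. The last pivot of $A$ is $158/63$, so the step $(3,\frac{315}{79})$ then makes $x_3$ exact. Repeating the first three steps gives $T=0$. Table \ref{tab} compares the bounds, with the first two values taken from \cite{Li}.

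\begin{table}[htbp]
\centering
\begin{tabular}{lc}\hline
The bound (\ref{nek}) & 1.4909\\
The best bound in \cite{Li} & 1.4266\\
The bound (\ref{gen}) for the seven steps above & 1.1519\\
Exact $\|A^{-1}\|_\infty=91/79$ & 1.1519\\\hline
\end{tabular}
\caption{Upper bounds for $\|A^{-1}\|_\infty$.}\label{tab}
\end{table}
\end{example}

One parameter in this example exceeds $2$. The next example shows that Theorem \ref{main} needs parameters outside the classical range. The reasoning resembles the lower bound for quantum search in \cite{Be}.

\begin{example}\label{lower}
Let $n\geq4$ be even, let $0<s\leq1$, and put $A=(1+s)E-ee^T/n$. This is a symmetric SDD $M$-matrix with $m=n^2$ and $\kappa=(1+s-1/n)/s\leq2/s$. We claim that every schedule with parameters in $[0,2]$ and $\|T\|_\infty\leq1/2$ has work at least $m\sqrt\kappa/17$.

Start with the error $x=e$. The quantity $x^TAx$ equals $ns$ at first, and no relaxation with $\omega\in[0,2]$ increases it. A block of at most $n/2$ consecutive steps changes $x$ by a vector $u$ with at most $n/2$ nonzero entries. Hence
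\[\tfrac12\|u\|_2^2\leq u^TAu\leq4ns,\qquad|e^Tu|\leq\sqrt{n/2}\,\|u\|_2\leq2n\sqrt s.\]
Since $e^Tx$ must fall by at least $n/2$, there are at least $1/(4\sqrt s)$ blocks. The schedule has $t\geq n$ steps, so it splits into at most $3t/n$ blocks. Thus $t\geq n/(12\sqrt s)$, and the work $tn$ is at least $m\sqrt\kappa/17$.

With unrestricted real parameters, Theorem \ref{main} gives work $O(m\log^9n\,\log(n\kappa))$ for the same matrix.
\end{example}

\end{document}
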